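\documentclass[letterpaper,10pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assump}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title[Learning contractive DPMs]{Contractive Diffusion Models Can Be Learned in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Wasserstein guarantees for diffusion probabilistic models (DPMs) usually take an accurate score as an input, and nonparametric bounds for learning the score are exponential in the dimension $d$. We show that contraction of the backward process, a criterion proposed by Tang and Zhao to limit the propagation of score errors, makes this input unnecessary. For data with a contractive backward process, a sampler with Wasserstein-2 error $\varepsilon\sqrt d$ can be learned with $O_\varepsilon(d^{k})$ samples and operations, where $k=\varepsilon^{-2+o(1)}$. This exponent is optimal up to the $o(1)$, even for computationally unbounded estimators. The result covers all strongly log-concave distributions and their log-Lipschitz perturbations. The proof has two ingredients. First, contraction implies that Lipschitz functions are approximated by polynomials of a degree that does not depend on $d$. Second, the backward process can be realized by a linear recursion of regressions that does not amplify errors, whatever the data.
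\end{abstract}

\maketitle

\section{Introduction}

Diffusion probabilistic models (DPMs) generate samples by reversing a process that turns data into noise \cite{Ho20,Song20}. The reversal needs the score functions of the noisy distributions, and these are fitted to a finite training set. Much of the theory takes the fit for granted, and bounds the sampling error in terms of an assumed score error.

Since score matching comes with no guarantee, Tang and Zhao \cite{TZ24} proposed that the backward process be \emph{contractive}, so that score errors are damped during sampling. They proved Wasserstein bounds under an assumed score error. They then asked whether this assumption can be relaxed, and called for a sharp theory of the dependence on the dimension. Both problems are part of a larger question:
$$\textit{When can a DPM be learned from data without the curse of dimensionality?}$$

For data in $\R^d$ with coordinates of order one, the natural goal is a Wasserstein-2 error of $\varepsilon\sqrt d$, that is, a root mean square error of $\varepsilon$ per coordinate. Simple methods miss this goal. Resampling $e^{o(d)}$ training points has error of order $\sqrt d$ even for Gaussian data. A Gaussian fit has error of the same order for i.i.d.\ non-Gaussian coordinates. Our answer is:
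$$\textit{Contraction alone suffices, both statistically and computationally.}$$

Here is the idea. Take a function of the data that is orthogonal to all polynomials of degree $D$, and predict it from a noisy observation. At very high noise the squared norm of the prediction decays at rate at least $D+1$, by a Taylor expansion whose constants depend badly on $d$. Contraction implies that the rate of decay can grow by at most a constant factor as noise is added. So the rate was of order $D$ from the start, and the bad constants disappear. Everything that survives a little noise is therefore captured by low-degree polynomials. We make three contributions.

\smallskip
{\bf Methodology}: A polynomial score can be learned efficiently, but it is accurate only on the training distribution, which the usual sampler leaves. We give a sampler that never evaluates a learned function at a generated point. It consists of least squares regressions between consecutive noise levels, and each step is a mean square contraction for \emph{every} data distribution (Theorem \ref{thm:contr}).

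\smallskip
{\bf Theory}: For data with a contractive backward process we prove a dimension-free polynomial approximation theorem (Theorem \ref{thm:jackson}). We deduce an upper bound (Theorem \ref{thm: main}), and prove a matching lower bound (Theorem \ref{thm:lower}). With $n=d^k$ samples and $d\to\infty$, they give
$$\underbrace{d^{-1}\,W_2^2(\mbox{data},\mbox{model})}_{\text{minimax error per coordinate}}
=\left(\frac{\log d}{\log n}\right)^{1+o(1)},$$
where $o(1)\to0$ as $k\to\infty$. This error is attained in time polynomial in $n$. We assume no score oracle, parametric form, or low-dimensional structure. We know of no earlier polynomial-time algorithm for this task, even for strongly log-concave data.

\smallskip
{\bf Consequences}: Two such distributions that share their first $2D$ moments are within $D^{-1/2+o(1)}\sqrt d$ in $W_2$. Polynomial-time learning also extends to all data with uniformly bounded posterior covariance, including many discrete models.

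\smallskip
\noindent
{\bf Literature review}.
Given accurate scores, DPMs converge under minimal assumptions \cite{Chen23}, and the number of score evaluations needed is by now well understood \cite{XP26,WZ26}. Wasserstein bounds appear in \cite{TZ24,GNZ23,Koike26,ZPW26}, and the accumulation of score errors is studied in \cite{GMRR26}. Small score error under the forward marginals does not by itself give Wasserstein convergence \cite{Zhou26}. All these works treat the score estimate as given. For learning the score, the exponents of the minimax rates over smoothness classes vanish like $1/d$ \cite{Oko23,WWY24}. Better statistical bounds are known under low-dimensional or neural network structure \cite{CHZW23,MW23,CL24}. The closest algorithmic results \cite{GKL24,CKS24} learn Gaussian mixtures by piecewise polynomial score regression. They obtain the stronger total variation guarantee for a parametric family.

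Our tools have several sources. The monotonicity of the rate of decay was proved by Klartag and Putterman \cite{KP23} for log-concave measures. Comparing such a rate with an order of vanishing is the frequency method of unique continuation \cite{Poon96}. Polynomial approximation of Lipschitz functions under log-concave measures is studied by Bizeul and Klartag \cite{BK25}; in the Gaussian case it follows from the Hermite expansion. Our sampler computes the chaos expansion of Veretennikov and Krylov \cite{VK76}, with conditional expectations replaced by regressions as in \cite{LS01}.

\medskip
Section \ref{sc2} sets up the model and the contraction condition. Section \ref{sc3} states the main results, and Section \ref{sc4} connects them to moment problems and discrete data. Section \ref{sc5} concludes. The proofs of the theorems are in the Appendix.

\section{Background on Score-based Diffusion Models}
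\label{sc2}

\subsection{Forward and Backward SDEs}
Let $\mu$ be the data distribution on $\R^d$. The usual linear designs (VE, VP, subVP, and the contractive variants in \cite{TZ24}) differ by a change of time and scale. We work with
\begin{equation}
\label{eq:fwd}
dX_t=-\tfrac12X_t\,dt+dB_t,\qquad X_0\sim\mu .
\end{equation}
Given $X_0$, the law of $X_t$ is $\mathcal N(e^{-t/2}X_0,v_tI)$, where $v_t:=1-e^{-t}$. We write $p_t$ for the law of $X_t$, and for its density when $t>0$. The time reversal from a horizon $T$ solves \cite{HP86}
\begin{equation}
\label{eq:bwd}
d\overline X_t=b_{T-t}(\overline X_t)\,dt+d\overline B_t,\qquad b_t(x):=\tfrac12x+\nabla\log p_t(x).
\end{equation}
For $0<s\le t\le T$, let $F_{s,t}(y)$ be the value at time $T-s$ of the solution started from $y$ at time $T-t$. Its law is that of $X_s$ given $X_t=y$, and does not depend on $T$.

\subsection{Score Matching and Regression}
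We write $|\cdot|$ for the Euclidean norm of a vector or tensor. The norm and inner product of $L^2(p_t)$ are $\|\cdot\|_t$ and $\langle\cdot,\cdot\rangle_t$. For $0\le s\le t$, set
$$Q_{s,t}f(y):=\E[f(X_s)\mid X_t=y].$$
Denoising score matching is the regression problem of finding $Q_{0,t}f$ for $f(x)=x$. Let $\cP_D$ be the polynomials of degree at most $D$, and $\Pi_t$ the orthogonal projection onto $\cP_D$ in $L^2(p_t)$. The polynomial version of this regression is
\begin{equation}
\label{eq:reg}
\Pi_tQ_{s,t}f=\operatorname*{argmin}_{q\in\cP_D}\ \E\,|q(X_t)-f(X_s)|^2 .
\end{equation}
For $f\in\cP_D$, it is a linear system that depends only on the moments of $\mu$ of order at most $2D$.

\subsection{Contractive Backward Processes}
We make one assumption on the data.

\begin{assump}
\label{assump}
There is a nonincreasing $\ell:(0,\infty)\to[0,\infty)$ such that
$$\nabla^2\log p_t(x)\preceq(\ell(t)-1)I\quad\mbox{for all }t>0,\ x\in\R^d,\qquad\mbox{and}\qquad\int_0^\infty\ell(t)\,dt\le\Lambda .$$
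We denote the class of such $\mu$ by $\cC_d(\Lambda)$.
\end{assump}

Under this assumption $\nabla b_t\preceq(\ell(t)-\frac12)I$, so Gr\"onwall's inequality gives
\begin{equation}
\label{eq:lip}
|F_{s,t}(y)-F_{s,t}(y')|\le e^{\Lambda-(t-s)/2}\,|y-y'| .
\end{equation}
Thus the backward process contracts at the Gaussian rate, up to a factor $e^\Lambda$. This is an integrated, one-sided form of the criterion in \cite{TZ24}. It allows expansion for a limited time, and it requires no smoothness of $\mu$. It can be checked with Tweedie's formula
\begin{equation}
\label{eq:tweedie}
I+\nabla^2\log p_t(y)=e^{-t}v_t^{-2}\big(\Cov(X_0\mid X_t=y)-v_tI\big).
\end{equation}

Table \ref{tab} lists examples. The first row follows from the Brascamp--Lieb inequality, and includes the standard Gaussian restricted to any convex body. The covariance bound in the second row is from \cite{BP24}. The third row includes laws with $2^d$ modes, such as products of $\frac12\mathcal N(-2,1)+\frac12\mathcal N(2,1)$ in an unknown basis.

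\begin{table}[ht]
\centering\small
\begin{tabular}{lccc}
\toprule
Data & $\|\Cov(X_0\mid X_t)\|_\op\le$ & $\ell(t)$ & $\Lambda$\\
\midrule
$1$-strongly log-concave $\nu$ & $v_t$ & $0$ & $0$\\
$e^{-H}\nu$, with $H$ $M$-Lipschitz & $(\sqrt{v_t}+Mv_t)^2$ & $e^{-t}(2Mv_t^{-1/2}+M^2)$ & $4M+M^2$\\
Rotated products of such laws & same & same & same\\
\bottomrule
\end{tabular}
\smallskip
\caption{Data with a contractive backward process.}
\label{tab}
\end{table}

\section{Theory for learning contractive DPMs}
\label{sc3}

\subsection{Approximation error}
We first show that contraction makes high-degree information negligible.

\begin{theorem}
\label{thm:jackson}
Let $\mu\in\cC_d(\Lambda)$ and $0\le s\le t$.
\begin{enumerate}
\item If $g\in L^2(p_s)$ is orthogonal to $\cP_D$, then
\begin{equation}
\label{eq:decay}
\|Q_{s,t}g\|_t^2\le\exp\!\big(-e^{-\Lambda}(D+1)(t-s)\big)\,\|g\|_s^2 .
\end{equation}
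\item If $f:\R^d\to\R$ is $1$-Lipschitz, then
$$\|f-\Pi_sf\|_s^2\le\frac{4e^{3\Lambda}}{D+1}.$$
\end{enumerate}
\end{theorem}

The proof is in Appendix B. For $\Lambda=0$, equality holds in \eqref{eq:decay} for Gaussian data and Hermite polynomials of degree $D+1$. By \eqref{eq:tweedie} and Assumption \ref{assump}, the score is Lipschitz at each $t>0$. So part (2) gives a polynomial score with squared error $O_{\Lambda,t}(d/D)$.

This does not yet give a sampler. A law at distance $\varepsilon\sqrt d$ from $p_t$ can be nearly singular to $p_t$, and the error of a polynomial under such a law is not controlled.

\subsection{A contractive sampler}
Fix $h,\delta>0$ and integers $N,D\ge1$. Set $t_j:=h+j\delta$ and $T:=t_N$. We track the \emph{function} $y\mapsto F_{h,t_j}(y)$, which gives the final sample in terms of the position at level $t_j$. Passing from $j-1$ to $j$ composes this function with $F_{t_{j-1},t_j}$. Composition is a linear operation on the function, and we expand it to first order in the noise.

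Let $\xi_1,\dots,\xi_N$ be independent $\mathcal N(0,I)$ vectors, and define
\begin{equation}
\label{eq:V}
\cV_jf:=\Pi_{t_j}Q_{t_{j-1},t_j}\big(f+\sigma_j\,\xi_j\cdot\nabla f\big),\qquad
\frac1{\sigma_j^2}:=\frac1{v_{t_{j-1}}}+\frac1{e^\delta-1}.
\end{equation}
Here $\sigma_j^2I$ is the covariance of $X_{t_{j-1}}$ given $(X_0,X_{t_j})$, as in \cite{Ho20}. Applying $\cV_j$ to each coordinate, our sampler is
\begin{equation}
\label{eq:sampler}
\widehat f_0(x):=e^{h/2}x,\qquad\widehat f_j:=\cV_j\widehat f_{j-1},\qquad
\widehat X^\mu:=\int\widehat f_N\,dp_T .
\end{equation}
Each step is a regression \eqref{eq:reg} on the forward process, with $\xi_j$ held fixed. Training consists of computing the $N$ regression matrices. The output is a polynomial in $\xi_1,\dots,\xi_N$.

\begin{theorem}
\label{thm:contr}
Let $\mu$ be any distribution with finite moments. For every smooth $f$ whose derivatives have polynomial growth,
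$$\E\,\|\cV_jf\|_{t_j}^2\le\|f\|_{t_{j-1}}^2 .$$
\end{theorem}

See Appendix C for the proof. By linearity, errors made at different steps at worst add up, and each is measured under the training distribution. No Lipschitz constant of a learned function enters.

\subsection{Sample and time complexity}
Our main result follows. We count arithmetic operations on real numbers.

\begin{theorem}
\label{thm: main}
For $\Lambda\ge0$ and $\alpha\in(0,1]$ there is $C=C(\Lambda,\alpha)$ with the following property. Let $0<h\le1/C$, and set
$$\delta=h^5,\qquad N=\lceil h^{-6}\rceil,\qquad D=\lceil h^{-1-\alpha}\rceil .$$
Then for every $d$ and every $\mu\in\cC_d(\Lambda)$:
\begin{enumerate}
\item The output $\widehat X=\widehat X^\mu$ can be coupled with $X\sim\mu$ so that
\begin{equation}
\label{eq:main}
\E\big[(X-\widehat X)(X-\widehat X)^\top\big]\preceq Ch\,I .
\end{equation}
\item Let $\mu_n$ be the empirical measure of $n=C'd^{4D}$ independent samples from $\mu$, for a suitable $C'=C'(\Lambda,\alpha,h)$. With probability at least $0.99$ over the samples, the same conclusion holds for $\widehat X=\widehat X^{\mu_n}$. Training and generating a sample take $O_{\Lambda,\alpha,h}(d^{6D})$ operations.
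\end{enumerate}
In particular, $h=\varepsilon^2/C$ gives $W_2(\mu,\widehat X)\le\varepsilon\sqrt d$ with $D=O_{\Lambda,\alpha}(\varepsilon^{-2-2\alpha})$.
\end{theorem}

We prove this in Appendix D. The bound \eqref{eq:main} holds in every direction. So each $m$-dimensional marginal is also learned, to within $\varepsilon\sqrt m$.

The next theorem, proved in Appendix E, shows that the exponent cannot be improved.

\begin{theorem}
\label{thm:lower}
There is an absolute constant $c>0$ such that the following holds for $\varepsilon\le c$ and $d\ge d_0(\varepsilon)$. Suppose that an estimator $\widehat\mu$ based on $n$ samples satisfies $W_2(\mu,\widehat\mu)\le\varepsilon\sqrt d$ with probability at least $1/2$, for every $\mu\in\cC_d(1)$. Then
$$n\ge d^{\,c\,\varepsilon^{-2}/\log(1/\varepsilon)} .$$
\end{theorem}

Let $n(d,\varepsilon)$ be the minimax sample size for $\cC_d(\Lambda)$, with $\Lambda\ge1$ fixed. Since $\alpha$ is arbitrary, the upper and lower limits of $\log n(d,\varepsilon)/\log d$ as $d\to\infty$ are both $\varepsilon^{-2+o(1)}$ as $\varepsilon\to0$.

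\section{Connections to moment problems and discrete data}
\label{sc4}

\subsection{Moments determine the data at a dimension-free rate}

\begin{corollary}
Let $\alpha\in(0,1]$. If $\mu,\nu\in\cC_d(\Lambda)$ have the same moments of order at most $2D$, where $D\ge1$, then
$$W_2(\mu,\nu)\le C(\Lambda,\alpha)\,D^{-1/(2+2\alpha)}\sqrt d .$$
\end{corollary}

\begin{proof}
Take $h=D^{-1/(1+\alpha)}$. The sampler depends only on these moments, so $\widehat X^\mu=\widehat X^\nu$. If $h\le1/C$, apply Theorem \ref{thm: main} (1) to both laws. Otherwise $D$ is bounded, and the independent coupling suffices by \eqref{eq:subg} below.
\end{proof}

\subsection{Bounded posterior covariance suffices}

\begin{corollary}
Assume that $\Cov(X_0\mid X_t=y)\preceq\beta I$ for all $t>0$ and $y$. For each $\varepsilon\in(0,1)$, a sampler with $W_2$ error at most $\varepsilon\sqrt d$ can be learned, with probability $0.99$, using a number of samples and operations that is polynomial in $d$. The polynomial depends only on $\beta$ and $\varepsilon$.
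\end{corollary}

\begin{proof}
Choose $\tau$ with $e^\tau-1=\varepsilon^2/4$. By \eqref{eq:tweedie}, the law $p_\tau$ satisfies Assumption \ref{assump} with $\ell(t)=\beta e^{-t-\tau}v_{t+\tau}^{-2}$ and $\Lambda=4\beta/\varepsilon^2$. Add noise to the samples, learn $p_\tau$ to accuracy $\varepsilon/4$, and multiply the output by $e^{\tau/2}\le2$. The claim follows since $W_2(\mu,e^{\tau/2}X_\tau)\le\varepsilon\sqrt d/2$.
\end{proof}

On $\{-1,1\}^d$, the hypothesis says that the covariance is bounded under every external field. This holds for Ising models with interaction matrix $0\preceq J\preceq(1-1/\beta)I$ \cite{EKZ22}. It holds with $\beta=2$ for any law with a fixed coordinate sum that has nonpositive pairwise correlations under every external field. Indeed, the covariance matrix then has zero row sums and nonpositive off-diagonal entries. Weighted spanning trees are an example.

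\section{Conclusion}
\label{sc5}

Contraction of the backward process was proposed as a safeguard against score errors. We have shown that it also makes the model learnable in polynomial time, and we have determined the exponent of the dimension up to a factor $\varepsilon^{o(1)}$.

The result is theoretical. The polynomial has high degree, the constants grow quickly with $\Lambda$, and we report no experiments. Three questions remain open. First, our sampler differs from the usual one, and we do not know whether a score that is safe to plug into \eqref{eq:bwd} can be learned in polynomial time. Second, log-concave laws with exponential tails fall outside Assumption \ref{assump}. Third, the laws in our lower bound are not log-concave, so the exponent for $\Lambda=0$ may be smaller.

\begin{thebibliography}{99}
\small
\bibitem{BGL14} D. Bakry, I. Gentil, and M. Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
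\bibitem{BK25} P. Bizeul and B. Klartag. Entropy and learning of Lipschitz functions under log-concave measures. Preprint, 2025.
\bibitem{BP24} G. Brigati and F. Pedrotti. Heat flow, log-concavity, and Lipschitz transport maps. arXiv:2404.15205.
\bibitem{CHZW23} M. Chen, K. Huang, T. Zhao, and M. Wang. Score approximation, estimation and distribution recovery of diffusion models on low-dimensional data. In \emph{ICML}, 2023.
\bibitem{Chen23} S. Chen, S. Chewi, J. Li, Y. Li, A. Salim, and A. Zhang. Sampling is as easy as learning the score. In \emph{ICLR}, 2023.
\bibitem{CKS24} S. Chen, V. Kontonis, and K. Shah. Learning general Gaussian mixtures with efficient score matching. arXiv:2404.18893.
\bibitem{CL24} F. Cole and Y. Lu. Score-based generative models break the curse of dimensionality in learning a family of sub-Gaussian distributions. In \emph{ICLR}, 2024.
\bibitem{EKZ22} R. Eldan, F. Koehler, and O. Zeitouni. A spectral condition for spectral gap: fast mixing in high-temperature Ising models. \emph{Probab. Theory Related Fields}, 182, 2022.
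\bibitem{GNZ23} X. Gao, H. M. Nguyen, and L. Zhu. Wasserstein convergence guarantees for a general class of score-based generative models. arXiv:2311.11003.
\bibitem{GKL24} K. Gatmiry, J. Kelner, and H. Lee. Learning mixtures of Gaussians using diffusion models. arXiv:2404.18869.
\bibitem{GMRR26} G. Giapitzakis, A. Moitra, A. Risteski, and D. Rohatgi. Error accumulation in reverse diffusion with an imperfect score: beyond path-space analyses. arXiv:2611.23617.
\bibitem{HP86} U. G. Haussmann and E. Pardoux. Time reversal of diffusions. \emph{Ann. Probab.}, 14, 1986.
\bibitem{Ho20} J. Ho, A. Jain, and P. Abbeel. Denoising diffusion probabilistic models. In \emph{NeurIPS}, 2020.
\bibitem{KP23} B. Klartag and E. Putterman. Spectral monotonicity under Gaussian convolution. \emph{Ann. Fac. Sci. Toulouse Math.}, 32, 2023.
\bibitem{Koike26} Y. Koike. Wasserstein bounds for denoising diffusion probabilistic models via the F\"ollmer process. arXiv:2605.18069.
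\bibitem{LL22} A. Liu and J. Li. Clustering mixtures with almost optimal separation in polynomial time. In \emph{STOC}, 2022.
\bibitem{LS01} F. Longstaff and E. Schwartz. Valuing American options by simulation: a simple least-squares approach. \emph{Rev. Financ. Stud.}, 14, 2001.
\bibitem{Nua06} D. Nualart. \emph{The Malliavin Calculus and Related Topics}. Springer, 2006.
\bibitem{Oko23} K. Oko, S. Akiyama, and T. Suzuki. Diffusion models are minimax optimal distribution estimators. In \emph{ICML}, 2023.
\bibitem{Poon96} C.-C. Poon. Unique continuation for parabolic equations. \emph{Comm. Partial Differential Equations}, 21, 1996.
\bibitem{Song20} Y. Song, J. Sohl-Dickstein, D. Kingma, A. Kumar, S. Ermon, and B. Poole. Score-based generative modeling through stochastic differential equations. In \emph{ICLR}, 2021.
\bibitem{TZ24} W. Tang and H. Zhao. Contractive diffusion probabilistic models. arXiv:2401.13115.
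\bibitem{VK76} A. Yu. Veretennikov and N. V. Krylov. On explicit formulas for solutions of stochastic equations. \emph{Math. USSR Sbornik}, 29, 1976.
\bibitem{WZ26} S. Wang and X. Zhang. Score accuracy and the query complexity of diffusion sampling. arXiv:2612.27482.
\bibitem{WWY24} A. Wibisono, Y. Wu, and K. Y. Yang. Optimal score estimation via empirical Bayes smoothing. In \emph{COLT}, 2024.
\bibitem{XP26} Z. Xun and E. Price. Query lower bounds for diffusion sampling. arXiv:2604.10857.
\bibitem{ZPW26} X. Zhang, C. Pang, and X. Wang. Enhanced convergence guarantees of score-based generative models in $\mathcal W_2$-distance beyond log-concavity. arXiv:2610.40308.
\bibitem{Zhou26} Y. Zhou. Small score and velocity estimation errors do not guarantee Wasserstein convergence in diffusion and flow matching. arXiv:2607.08757.
\end{thebibliography}

\appendix
\section*{Appendix}

In Appendices A--D, constants $C$ depend only on $\Lambda$, $\alpha$ and the order of differentiation. They never depend on $d$, $h$ or $D$.

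\subsection*{A. Regularity of the backward flow}

We use two facts about a $\kappa$-strongly log-concave law \cite{BGL14}. It satisfies the Poincar\'e inequality $\Var f\le\kappa^{-1}\E|\nabla f|^2$, and $\E e^{\theta\cdot(X-\E X)}\le e^{|\theta|^2/(2\kappa)}$.

Let $\Lambda_1:=\max(\Lambda,1)$. Since $\ell$ is nonincreasing, $\ell(t)\le\Lambda_1/t$. So $p_t$ is $\frac12$-strongly log-concave for $t\ge2\Lambda_1$. As $X_{2\Lambda_1}$ is $e^{-\Lambda_1}X_0$ plus an independent centered Gaussian,
\begin{equation}
\label{eq:subg}
\E\,e^{\theta\cdot(X_0-\E X_0)}\le\exp\big(e^{2\Lambda_1}|\theta|^2\big).
\end{equation}
The class $\cC_d(\Lambda)$ and the space $\cP_D$ are translation invariant, and translating the data translates the output of \eqref{eq:sampler} by the same vector. So we assume $\E X_0=0$ in the upper bounds.

For $G:\R^d\to\R^d$, define
$$[G]_j:=\sup_{y\in\R^d,\ |\theta|=1}|\nabla^j(\theta\cdot G)(y)| .$$
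For each $y$, this bounds the norm of a linear map $\theta\mapsto\nabla^j(\theta\cdot G)(y)$ between Euclidean spaces. Such norms multiply under tensor products. Hence for scalar $f$ the chain rule gives
\begin{equation}
\label{eq:chain}
|\nabla^j(f\circ G)(y)|\le\sum_\pi|\nabla^{|\pi|}f(G(y))|\prod_{A\in\pi}[G]_{|A|},
\end{equation}
where $\pi$ runs over the partitions of $\{1,\dots,j\}$.

\begin{lemma}
\label{lem:reg}
For $0<s\le t$,
$$\|I+\nabla^2\log p_t\|_\op\le\frac{\Lambda_1}t,\qquad
[b_t]_j\le Ct^{-\frac{j+1}2}\ \ (j\ge2),\qquad
[F_{s,t}]_j\le Cs^{-\frac{j-1}2}\ \ (j\ge1).$$
\end{lemma}

\begin{proof}
By \eqref{eq:tweedie}, $I+\nabla^2\log p_t\succeq-(e^t-1)^{-1}I$. Together with $\ell(t)\le\Lambda_1/t$, this gives the first bound.

For the second, let $r=t/(4\Lambda_1)$, and let $\nu$ be the law of $X_{t-r}$ given $X_t=y$. It is strongly log-concave with parameter at least
$$1-\ell(t-r)+\frac{e^{-r}}{v_r}=\frac1{v_r}-\ell(t-r)\ge\frac1{2r}.$$
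For $j\ge2$ we have $\nabla^{j+1}\log p_t(y)=c^{j+1}\kappa_{j+1}$, where $\kappa_{j+1}$ is the cumulant tensor of $\nu$ and $c=e^{-r/2}/v_r\le1/r$. Given a symmetric $j$-tensor $S$, consider the Appell polynomial (as in \cite{LL22})
$$q(x):=\Big\langle S,\ \nabla_z^j\,\frac{e^{z\cdot x}}{\E_\nu e^{z\cdot X}}\Big|_{z=0}\Big\rangle .$$
It satisfies $\E_\nu\nabla^iq=0$ for $0\le i<j$, and $\nabla^jq=j!\,S$. Applying the Poincar\'e inequality $j$ times gives $\E_\nu q^2\le(2r)^j(j!)^2|S|^2$. So for $|\theta|=1$,
$$|\kappa_{j+1}(\theta,S)|=|\Cov_\nu(\theta\cdot X,q(X))|\le j!\,(2r)^{(j+1)/2}|S| .$$
Thus $[b_t]_j\le j!\,(2/r)^{(j+1)/2}$.

The noise in \eqref{eq:bwd} is additive, so the flow is smooth and its derivatives solve linear ODEs. The third bound for $j=1$ follows from \eqref{eq:lip}. For $j\ge2$, variation of constants, \eqref{eq:lip} and \eqref{eq:chain} give
$$[F_{s,t}]_j\le e^\Lambda\int_s^t\sum_{|\pi|\ge2}[b_r]_{|\pi|}\prod_{A\in\pi}[F_{r,t}]_{|A|}\,dr .$$
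By induction on $j$, each term is at most $Cr^{-(|\pi|+1)/2}r^{-(j-|\pi|)/2}=Cr^{-(j+1)/2}$. Integrating finishes the proof.
\end{proof}

Let $\cS$ be the class of smooth functions all of whose derivatives have polynomial growth, and let $L_t:=\Delta+\nabla\log p_t\cdot\nabla$. For $s>0$, we have $Q_{s,t}f=\E\,f\circ F_{s,t}$. By Lemma \ref{lem:reg}, both $Q_{s,t}$ and $L_t$ preserve $\cS$, with bounds that are locally uniform in time. Together with \eqref{eq:subg}, this justifies the differentiations and integrations by parts below. In particular, $\langle L_tf,g\rangle_t=-\langle\nabla f,\nabla g\rangle_t$ on $\cS$, and Bochner's identity holds:
\begin{equation}
\label{eq:bochner}
\|L_tf\|_t^2=\|\nabla^2f\|_t^2-\langle\nabla f,(\nabla^2\log p_t)\nabla f\rangle_t .
\end{equation}

\subsection*{B. Proof of Theorem \ref{thm:jackson}}

If $q\in\cP_D$, then $\E[q(X_t)\mid X_s]$ is a polynomial of degree at most $D$ in $X_s$. Hence
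\begin{equation}
\label{eq:orth}
g\perp\cP_D\mbox{ in }L^2(p_s)\quad\Longrightarrow\quad Q_{s,t}g\perp\cP_D\mbox{ in }L^2(p_t).
\end{equation}
It suffices to prove part (1) for $s>0$ and nonzero $g\in\cS$. Indeed, $(I-\Pi_s)\cS$ is dense in the orthogonal complement of $\cP_D$. For $s=0$, apply the result to $Q_{0,s'}g$ and let $s'\downarrow0$.

Set $u_t:=Q_{s,t}g$, $\Phi(t):=\|u_t\|_t^2$, and $\mathcal E(t):=\|\nabla u_t\|_t^2$.

\smallskip
{\bf Step 1} (the rate of decay is almost monotone). Both $p_t$ and $u_tp_t$ solve the Fokker--Planck equation of \eqref{eq:fwd}. With $\mathcal A_t:=\frac12\Delta+b_t\cdot\nabla$, this gives $\partial_tu_t=\mathcal A_tu_t$. It also gives, for any smooth family $w_t$ in $\cS$,
$$\frac d{dt}\int w_t\,dp_t=\int(\partial_t-\mathcal A_t)w_t\,dp_t .$$
Taking $w_t=(Q_{s,t}f)\,u_t$ with $f\in\cS$ yields
\begin{equation}
\label{eq:diss}
\frac d{dt}\langle Q_{s,t}f,u_t\rangle_t=-\langle\nabla Q_{s,t}f,\nabla u_t\rangle_t ,
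\end{equation}
and in particular $\Phi'=-\mathcal E$. Taking $w_t=|\nabla u_t|^2$ and using \eqref{eq:bochner},
\begin{align*}
\mathcal E'&=-\|\nabla^2u_t\|_t^2+\langle\nabla u_t,(I+2\nabla^2\log p_t)\nabla u_t\rangle_t\\
&=-\|L_tu_t\|_t^2+\langle\nabla u_t,(I+\nabla^2\log p_t)\nabla u_t\rangle_t
\ \le\ -\frac{\mathcal E^2}\Phi+\ell\,\mathcal E .
\end{align*}
The last step uses $\mathcal E=-\langle u_t,L_tu_t\rangle_t$, the Cauchy--Schwarz inequality, and Assumption \ref{assump}. So the rate $R:=\mathcal E/\Phi=-(\log\Phi)'$ satisfies $R'\le\ell R$ as long as $\Phi>0$. Therefore $R$ stays bounded, $\Phi$ never vanishes, and $R(t')\le e^\Lambda R(t)$ for $t'\ge t$. It follows that
\begin{equation}
\label{eq:slow}
\Phi(t')\ge\Phi(t)\exp\big(-e^\Lambda R(t)(t'-t)\big),\qquad t'\ge t\ge s .
\end{equation}

{\bf Step 2} (the decay at high noise). Write $\rho=e^{-(t-s)/2}$ and $v=1-\rho^2$. Let $\varphi$ be the density of $\mathcal N(0,vI)$, and let $Y,Y'\sim p_s$ be independent. Then $u_tp_t(y)=\E[g(Y)\varphi(y-\rho Y)]$. Since $\E Y=0$, Jensen's inequality gives $p_t\ge\varphi\exp(-\rho^2\E|Y|^2/(2v))$. A Gaussian integration yields
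$$\Phi(t)=\int\frac{(u_tp_t)^2}{p_t}\le e^{\rho^2\E|Y|^2/(2v)}\ \E\Big[g(Y)g(Y')\,e^{\rho^2Y\cdot Y'/v}\Big].$$
By \eqref{eq:subg}, the function $z\mapsto\E[g(Y)g(Y')e^{zY\cdot Y'}]$ is analytic near $0$. Its Taylor coefficients of order at most $D$ vanish, because $g\perp\cP_D$. Hence $\Phi(t)=O(e^{-(D+1)t})$ as $t\to\infty$, with a constant that may depend on $d$, $s$, $\mu$ and $g$.

Now let $t'\to\infty$ in \eqref{eq:slow}. Comparing the exponential rates gives
$$R(t)\ge\lambda:=e^{-\Lambda}(D+1)\qquad\mbox{for all }t\ge s .$$
This proves part (1).

\smallskip
{\bf Step 3} (duality). Let $s>0$, $f\in\cS$ and $g=f-\Pi_sf$. Integrating \eqref{eq:diss},
\begin{equation}
\label{eq:dual}
\|g\|_s^2=\langle f,g\rangle_s=\int_s^\infty\langle\nabla Q_{s,t}f,\nabla u_t\rangle_t\,dt .
\end{equation}
If $f$ is $1$-Lipschitz, then $|\nabla Q_{s,t}f|\le e^\Lambda$ by \eqref{eq:lip}. Integration by parts and \eqref{eq:decay} give
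$$\int_s^\infty e^{\lambda(t-s)/2}\mathcal E\,dt=\Phi(s)+\frac\lambda2\int_s^\infty e^{\lambda(t-s)/2}\Phi\,dt\le2\|g\|_s^2 .$$
By the Cauchy--Schwarz inequality, $\int_s^\infty\sqrt{\mathcal E}\,dt\le2\lambda^{-1/2}\|g\|_s$. So \eqref{eq:dual} gives $\|g\|_s\le2e^\Lambda\lambda^{-1/2}$, as claimed. Mollification extends this to all $1$-Lipschitz $f$.

For $s=0$, let $s'>0$ and approximate $f(X_0)$ by the polynomial $\E[\Pi_{s'}f(X_{s'})\mid X_0]$. By Jensen's inequality, the error is at most $2e^\Lambda\lambda^{-1/2}+(\E|X_{s'}-X_0|^2)^{1/2}$. Let $s'\downarrow0$. \qed

\medskip
To obtain the optimal exponent we need a higher-order version. For $h\in(0,1]$, put
$$\|f\|_{t,r}:=\sum_{j=1}^rh^{j/2}\,\|\nabla^jf\|_t .$$

\begin{lemma}
\label{lem:high}
For $s\ge h$, $r\ge1$ and $f\in\cS$, we have $\|f-\Pi_sf\|_s\le C\,(hD)^{-r}\|f\|_{s,2r}$.
\end{lemma}

\begin{proof}
We first show that for $t\ge s\ge h$,
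\begin{equation}
\label{eq:sob}
\|Q_{s,t}f\|_{t,r}\le C\|f\|_{s,r},\qquad
h\|L_tf\|_t\le C\|f\|_{t,2},\qquad
h\|L_tf\|_{t,r}\le C\|f\|_{t,r+2}.
\end{equation}
By \eqref{eq:chain} and Lemma \ref{lem:reg},
$$|\nabla^j(f\circ F_{s,t})|\le C\sum_{i=1}^jh^{-(j-i)/2}\,|\nabla^if|\circ F_{s,t}.$$
The first bound follows from Jensen's inequality, since $F_{s,t}(Y)\sim p_s$ for an independent $Y\sim p_t$. The second follows from \eqref{eq:bochner} and $\|\nabla^2\log p_t\|_\op\le C/h$. For the third, the Leibniz rule and Lemma \ref{lem:reg} give
$$|\nabla^jL_tf-L_t\nabla^jf|\le\sum_{i=1}^j\binom ji[\nabla\log p_t]_i\,|\nabla^{j-i+1}f|\le C\sum_{i=1}^jh^{-(i+1)/2}|\nabla^{j-i+1}f| .$$
Also $\|L_t\nabla^jf\|_t\le\|\nabla^{j+2}f\|_t+Ch^{-1/2}\|\nabla^{j+1}f\|_t$, by applying \eqref{eq:bochner} to each entry of $\nabla^jf$. Multiplying by $h^{1+j/2}$ and summing over $j$ proves \eqref{eq:sob}.

By \eqref{eq:orth}, the integrand in \eqref{eq:dual} equals $-\langle(I-\Pi_t)L_tQ_{s,t}f,u_t\rangle_t$. So \eqref{eq:decay} gives
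$$\|(I-\Pi_s)f\|_s\le\frac2\lambda\,\sup_{t\ge s}\|(I-\Pi_t)L_tQ_{s,t}f\|_t .$$
For $r=1$, drop the projection on the right and use \eqref{eq:sob}. To pass from $r$ to $r+1$, apply the induction hypothesis to $L_tQ_{s,t}f$ at time $t$, and use \eqref{eq:sob} again.
\end{proof}

\subsection*{C. Proof of Theorem \ref{thm:contr}}

Write $Q=Q_{t_{j-1},t_j}$. Given $\mathcal G:=\sigma(X_0,X_{t_j})$, the vector $Y:=X_{t_{j-1}}$ is Gaussian with covariance $\sigma_j^2I$. Apply Bessel's inequality to the constant $1$ and the $d$ standardized coordinates of $Y$. After Gaussian integration by parts, it reads
$$\big|\E[f(Y)\mid\mathcal G]\big|^2+\sigma_j^2\,\big|\E[\nabla f(Y)\mid\mathcal G]\big|^2\le\E[f(Y)^2\mid\mathcal G].$$
By Jensen's inequality, $\|Qf\|_{t_j}^2+\sigma_j^2\|Q\nabla f\|_{t_j}^2\le\|f\|_{t_{j-1}}^2$. The left side equals $\E\|Q(f+\sigma_j\xi_j\cdot\nabla f)\|_{t_j}^2$, and $\Pi_{t_j}$ does not increase the norm. \qed

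\subsection*{D. Proof of Theorem \ref{thm: main}}

We may assume $h\le1/(2\Lambda_1)$, so that $T\ge1/h\ge2\Lambda_1$. We couple the sampler with \eqref{eq:bwd} by letting $\sqrt\delta\,\xi_j$ be the total increment of the Brownian segment that drives $F_{t_{j-1},t_j}$. Call this segment block $j$.

Fix a unit vector $\theta$. The coupling will not depend on it. Set
$$f_j:=e^{h/2}\,\theta\cdot F_{h,t_j},\qquad g_j:=\theta\cdot\widehat f_j .$$
These random functions depend only on blocks $1,\dots,j$. We have $f_0=g_0$, $f_j=f_{j-1}\circ F_{t_{j-1},t_j}$, and $g_j=\cV_jg_{j-1}$. For a random function $f$, write $\tn{f}_j:=(\E\|f\|_{t_j}^2)^{1/2}$.

By Lemma \ref{lem:reg}, $|\nabla^if_j|\le Ch^{-(i-1)/2}$ for $i\ge1$. So Lemma \ref{lem:high} with $r=\lceil4/\alpha\rceil$ gives
\begin{equation}
\label{eq:proj}
\tn{f_j-\Pi_{t_j}f_j}_j\le Ch^4 .
\end{equation}

{\bf Step 1} (the local error). Condition on blocks $1,\dots,j-1$, and fix $y$. Write $f=f_{j-1}$, $Q=Q_{t_{j-1},t_j}$ and $Y=F_{t_{j-1},t_j}(y)$. Let $(W_r)_{0\le r\le\delta}$ be block $j$, with filtration $(\mathcal F_r)$. The Clark--Ocone formula \cite{Nua06} states that
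\begin{equation}
\label{eq:CO}
f(Y)=Qf(y)+\int_0^\delta\E\big[J_r^\top\nabla f(Y)\mid\mathcal F_r\big]\cdot dW_r ,
\end{equation}
where $J_r$ is the Jacobian of the flow from $r$ to $\delta$. Since $\|\nabla b_t\|_\op\le C/h$ for $t\ge h$, we have $\|J_r-I\|_\op\le C\delta/h$. By \eqref{eq:V}, we also have $1\le\delta/\sigma_j^2\le1+2\delta/h$. We rewrite \eqref{eq:CO} as
\begin{equation}
\label{eq:local}
f_j(y)=Qf(y)+\sigma_j\,\xi_j\cdot Q\nabla f(y)+R_j(y)+R_j'(y),
\end{equation}
where
\begin{align*}
R_j(y)&:=\int_0^\delta\big(\E[\nabla f(Y)\mid\mathcal F_r]-Q\nabla f(y)\big)\cdot dW_r ,\\
R_j'(y)&:=\int_0^\delta\E\big[(J_r-I)^\top\nabla f(Y)\mid\mathcal F_r\big]\cdot dW_r+(\sqrt\delta-\sigma_j)\,\xi_j\cdot Q\nabla f(y).
\end{align*}
The integrand of $R_j$ has mean zero, so $R_j(y)$ is orthogonal to $1$ and to $\xi_j$. Applying \eqref{eq:CO} to each $\partial_if$ gives $\sum_i\Var(\partial_if(Y))\le C\delta\sup|\nabla^2f|^2\le C\delta/h$. By It\^o's isometry,
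\begin{equation}
\label{eq:rem}
\tn{R_j}_j\le C\delta h^{-1/2}=Ch^{9/2},\qquad\tn{R_j'}_j\le C\delta^{3/2}h^{-1}=Ch^{13/2}.
\end{equation}

{\bf Step 2} (the global error). Let $M_j$ be the orthogonal projection that acts on the dependence on block $j$ and keeps the part affine in $\xi_j$. It commutes with $\Pi_{t_j}$, which acts on $y$. So $P_j:=\Pi_{t_j}M_j$ is an orthogonal projection, and $P_jg_j=g_j$. By \eqref{eq:local},
$$P_jf_j=\cV_jf_{j-1}+P_jR_j' .$$
By \eqref{eq:proj}, \eqref{eq:local} and \eqref{eq:rem},
$$\tn{f_j-P_jf_j}_j\le\tn{f_j-\Pi_{t_j}f_j}_j+\tn{f_j-M_jf_j}_j\le Ch^4 .$$
Let $e_j:=\tn{f_j-g_j}_j$. Since $f_{j-1}-g_{j-1}$ is independent of $\xi_j$, Pythagoras' theorem and Theorem \ref{thm:contr} give
$$e_j^2=\tn{f_j-P_jf_j}_j^2+\tn{\cV_j(f_{j-1}-g_{j-1})+P_jR_j'}_j^2\le(Ch^4)^2+(e_{j-1}+Ch^{13/2})^2 .$$
As $e_0=0$, induction gives $e_j\le C\sqrt j\,h^4+Cjh^{13/2}$. Since $N\le2h^{-6}$, we get $e_N\le C\sqrt h$.

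\smallskip
{\bf Step 3} (the coupling). Let $Y_T\sim p_T$ be independent of the blocks, and put $X':=e^{h/2}F_{h,T}(Y_T)$. It has the law of $e^{h/2}X_h$. Draw $X$ from the law of $X_0$ given $e^{h/2}X_h=X'$. Then $X\sim\mu$, and
$$\theta\cdot(X-\widehat X^\mu)=\theta\cdot(X-X')+\Big(f_N(Y_T)-\int f_N\,dp_T\Big)+\int(f_N-g_N)\,dp_T .$$
The first term has second moment $e^h-1\le2h$. The second has second moment at most $Ce^{-T}\le Ch$, by \eqref{eq:lip} and the Poincar\'e inequality for $p_T$. The third has second moment at most $e_N^2\le Ch$. This proves part (1).

\smallskip
{\bf Step 4} (the empirical norms). Below, $C'$ may also depend on $h$, but not on $d$. Let $q\in\cP_D$ and $t\ge h$. Expanding $q(X_t)$ in Hermite polynomials conditionally on $X_0$ gives
\begin{equation}
\label{eq:bern}
\|\nabla q\|_t^2\le\frac D{v_t}\|q\|_t^2\le\frac{2D}h\|q\|_t^2 .
\end{equation}
By iteration, $\|\nabla^iq\|_h\le C'\|q\|_h$ for $i\le D$. Expand $q(y)$ by Taylor's formula about the random point $X_h$, and take expectations. The Cauchy--Schwarz inequality and \eqref{eq:subg} give
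$$|q(y)|\le C'(|y|+\sqrt d)^D\|q\|_h,\qquad\mbox{so}\qquad\E\,q(X_h)^4\le C'd^{2D}\|q\|_h^4 .$$

Take an orthonormal basis of $\cP_D$ in $L^2(p_h)$. It has at most $(d+1)^D$ elements. Let $\Gamma$ be its Gram matrix when \eqref{eq:fwd} starts from $\mu_n$. Then $\E\Gamma=I$, and each entry has variance at most $C'd^{2D}/n$. Put $\zeta:=\sqrt h/N$. For $n=C'd^{4D}$ with $C'$ large enough, Markov's inequality gives $\|\Gamma-I\|_\op\le\zeta$ with probability at least $0.99$. Fix a sample for which this holds.

Write $\langle\cdot,\cdot\rangle_\mu$ and $\langle\cdot,\cdot\rangle_{\mu_n}$ for the $L^2$ inner products of the two forward processes. Let $U,U'$ be polynomials of degree at most $D$ in $(X_{t_{j-1}},X_{t_j})$. Given the forward noise after time $h$, they are polynomials of degree at most $D$ in $X_h$. Hence
\begin{equation}
\label{eq:iso}
|\langle U,U'\rangle_{\mu_n}-\langle U,U'\rangle_\mu|\le\zeta\,\|U\|_\mu\|U'\|_\mu .
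\end{equation}

{\bf Step 5} (the empirical sampler). Let $w\in\cP_D$ and $U=w(X_{t_{j-1}})$. Let $q$ and $q+q'$ be the regressions of $U$ on polynomials of $X_{t_j}$ under $\mu$ and $\mu_n$, respectively. The two normal equations and \eqref{eq:iso} give
$$(1-\zeta)\|q'\|_\mu^2\le\|q'\|_{\mu_n}^2=\langle U-q,q'\rangle_{\mu_n}-\langle U-q,q'\rangle_\mu\le\zeta\|U\|_\mu\|q'\|_\mu .$$
So $\|q'\|_\mu\le2\zeta\|U\|_\mu$.

Now take $w=f+\sigma_j\xi_j\cdot\nabla f$ with $f\in\cP_D$. By \eqref{eq:bern} and $2D\delta/h\le1$, we have $\E\|w\|_{t_{j-1}}^2\le2\|f\|_{t_{j-1}}^2$. Thus the operator $\widetilde\cV_j$ built from $\mu_n$ satisfies
$$\tn{(\widetilde\cV_j-\cV_j)f}_j\le3\zeta\|f\|_{t_{j-1}} .$$
Let $\widetilde g_j$ be the empirical iterates with the same $\xi_j$, and $\widetilde e_j:=\tn{\widetilde g_j-g_j}_j$. Theorem \ref{thm:contr} gives $\widetilde e_j\le\widetilde e_{j-1}+3\zeta(\widetilde e_{j-1}+\|g_0\|_h)$. As $\|g_0\|_h\le C$ by \eqref{eq:subg},
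$$\widetilde e_N\le C\big((1+3\zeta)^N-1\big)\le C\sqrt h .$$
By \eqref{eq:iso}, replacing $p_T$ by its empirical version in \eqref{eq:sampler} adds an error of at most $\zeta\tn{\widetilde g_N}_N\le C\zeta$. Together with Step 3, this proves \eqref{eq:main} for $\widehat X^{\mu_n}$.

Finally, the empirical moments of order at most $2D$ cost $C'nd^{2D}$ operations. Each entry of the systems \eqref{eq:reg} is an explicit combination of at most $C'$ moments. The $N$ regression matrices then cost $C'd^{3D}$ operations, and one run of \eqref{eq:sampler} costs $C'd^{2D+1}$. \qed

\subsection*{E. Proof of Theorem \ref{thm:lower}}

Here $c$ and $C$ are absolute constants, and $\gamma$ is the standard Gaussian law. Fix an integer $k\ge2$, and set
$$\omega^2:=k\log(2k),\qquad m:=\lfloor d/(2k)\rfloor ,$$
with $d$ large in terms of $k$. We construct laws of $(x,y)\in\R^{km}\times\R^{km}$, and let any remaining coordinates be independent standard Gaussians. The idea is to hide a function of $x$ with about $m^k$ parameters in the amplitude of a fast oscillation in $y$. Noise removes the oscillation quickly, which keeps the backward process contractive.

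\smallskip
{\bf Step 1} (a smooth random function). For $u\in\R^m$ and $x=(x_1,\dots,x_k)\in(\R^m)^k$, define the unit vectors
$$\psi(u):=\frac{(2\sqrt m\,u,\ |u|^2-m)}{|u|^2+m}\in\R^{m+1},\qquad
\Psi(x):=\psi(x_1)\otimes\dots\otimes\psi(x_k).$$
By symmetry, $\E_\gamma\psi\psi^\top$ is diagonal. Its first $m$ entries are at most $1/m$, and its last is at most $\E(|u|^2-m)^2/m^2=2/m$. Hence
\begin{equation}
\label{eq:flat}
\E_\gamma\Psi\Psi^\top\preceq(2/m)^kI .
\end{equation}

By scaling, the first and second derivatives of $\psi$ in a unit direction are at most $C/\sqrt m$ and $C/m$. The first derivative is orthogonal to $\psi$. So for a direction $w=(w_1,\dots,w_k)$, the $k$ terms of $\partial_w\Psi$ are mutually orthogonal. So are the $\binom k2$ mixed terms of $\partial_w^2\Psi$, while its remaining terms have total norm at most $C\sum_i|w_i|^2/m$. Therefore
\begin{equation}
\label{eq:Psi}
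|\partial_w\Psi|\le C|w|/\sqrt m,\qquad|\partial_w^2\Psi|\le C|w|^2/m .
\end{equation}
Both vectors lie in a subspace $E_1\otimes\dots\otimes E_k$ with $\dim E_i\le3$.

Let $\Theta$ be a $km\times(m+1)^k$ matrix with independent standard Gaussian entries. Put
$$S:=\sup\big\{\|\Theta(A_1\otimes\dots\otimes A_k)\|_\op:\ A_i\in\R^{(m+1)\times3},\ \|A_i\|_\op\le1\big\}.$$
Restrict each $A_i$ to a $\frac1{2k}$-net of size at most $(1+4k)^{3(m+1)}$. By multilinearity, this loses at most a factor $2$. For a fixed choice of the $A_i$, the Gaussian matrix bound says that the norm exceeds $\sqrt{km}+3^{k/2}+z$ with probability at most $e^{-z^2/2}$. By a union bound, for $m\ge3^k$ we have $S\le C\omega\sqrt m$ with probability at least $0.9$. Call such a $\Theta$ good.

Define $\phi=\phi^\Theta:\R^{km}\to[-1,1]^{km}$ by $\phi_i:=\sin((\Theta\Psi)_i)$. For good $\Theta$ and all $x$, \eqref{eq:Psi} gives
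\begin{equation}
\label{eq:phi}
|\partial_w\phi|\le C\omega|w|,\qquad
\sum_i|\partial_w^2\phi_i|\le|\Theta\partial_w\Psi|^2+\sqrt{km}\,|\Theta\partial_w^2\Psi|\le C\omega^2|w|^2 .
\end{equation}

{\bf Step 2} (the data are contractive). For a constant $a\in(0,\frac12]$ chosen below, define a probability measure $\mu_\Theta$ by
$$\frac{d\mu_\Theta}{d\gamma}(x,y):=\prod_{i=1}^{km}\big(1+a\,\phi_i(x)\sin(\omega y_i)\big).$$
Its $x$-marginal is $\gamma$. The relative density $dp_t/d\gamma$ evolves by the Ornstein--Uhlenbeck semigroup, whose action on $y$ is explicit. With $a_t:=ae^{-\omega^2v_t/2}$ and
$$H_t(x,y):=\sum_i\log\big(1+a_t\,\phi_i(x)\sin(\omega y_i)\big),$$
we get
$$\frac{dp_t}{d\gamma}(z)=\E\exp H_t\big(e^{-t/2}z+\sqrt{v_t}\,(Z,0)\big),\qquad Z\sim\mathcal N(0,I_{km}).$$

Let $\Theta$ be good. By \eqref{eq:phi}, the second derivative of $H_t$ in a unit direction $(w,w')$ is at most
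$$2a_t\Big(\sum_i|\partial_w^2\phi_i|+2\omega|\partial_w\phi||w'|+\omega^2|w'|^2\Big)\le C_1a_t\omega^2=:\eta_t ,$$
for an absolute constant $C_1\ge1$. Choose $a=1/(4C_1)$. Then $\eta_tv_t\le1/2$ for all $t$, and so
$$(z,u)\longmapsto H_t\big(z+\sqrt{v_t}\,(u,0)\big)-\tfrac12|u|^2-\eta_t|z|^2$$
is concave. Marginals of log-concave functions are log-concave, by Pr\'ekopa's theorem. Hence $I+\nabla^2\log p_t\preceq\ell(t)I$ with $\ell(t):=2e^{-t}\eta_t$. This function is nonincreasing, and
$$\int_0^\infty\ell(t)\,dt=2C_1a\int_0^1\omega^2e^{-\omega^2v/2}\,dv\le1 .$$
Thus $\mu_\Theta\in\cC_d(1)$.

\smallskip
{\bf Step 3} (a large separated family). For independent $\Theta,\Theta'$, let $\Delta:=\|\phi^\Theta-\phi^{\Theta'}\|_{L^2(\gamma)}$. Since $|\Psi|=1$, we have $\E\Delta^2=km(1-e^{-2})$. By \eqref{eq:flat}, $\Delta$ is a $\sqrt2\,(2/m)^{k/2}$-Lipschitz function of $(\Theta,\Theta')$. For large $m$, Gaussian concentration gives
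$$\mathbb P\big(\Delta^2\le km/4\big)\le\exp\big(-(m/2)^k\big).$$
Let $J:=\lceil\exp((m/2)^k/3)\rceil$, and draw $2J$ independent matrices. With positive probability, at least $J$ are good and all pairs have $\Delta^2>km/4$. Fix $J$ such good matrices.

For two of them, consider the test function
$$\tau(x,y):=\sum_i\big(\phi_i^\Theta(x)-\phi_i^{\Theta'}(x)\big)\sin(\omega y_i).$$
By \eqref{eq:phi}, it is $C\omega\sqrt{km}$-Lipschitz. Moreover,
$$\int\tau\,d\mu_\Theta-\int\tau\,d\mu_{\Theta'}=\frac a2\big(1-e^{-2\omega^2}\big)\Delta^2\ge c\,km .$$
So $W_2(\mu_\Theta,\mu_{\Theta'})\ge W_1(\mu_\Theta,\mu_{\Theta'})\ge c_1\sqrt d/\omega$, for an absolute constant $c_1>0$.

\smallskip
{\bf Step 4} (Fano's inequality). Let $k$ be the largest integer with $2\varepsilon<c_1/\omega$. For small $\varepsilon$, we have $k\ge c\,\varepsilon^{-2}/\log(1/\varepsilon)$. An estimator as in the theorem then identifies each of the $J$ laws with probability at least $1/2$. Since $\mathrm{KL}(\mu_\Theta\|\gamma)\le km\log(1+a)\le d$, the mutual information between a uniformly chosen index and $n$ samples is at most $nd$. Fano's inequality gives
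$$nd+\log2\ \ge\ \tfrac12\log J\ \ge\ \tfrac16(m/2)^k .$$
Hence $n\ge d^{k-2}$ for large $d$, which proves the theorem. \qed

\end{document}
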